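# Memory Lower Bounds for Independence Tests Without Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Three binary classifiers that vote on $M$ unlabeled items can be evaluated from eight counters. An irrational number in that evaluation proves that their errors were correlated on the sample. We determine how far the memory of this test, due to Corrada-Emmanuel et al., can be reduced. Every deterministic test that is at least as powerful needs $7\log_2M-O(1)$ bits, so the counters are optimal. For randomized tests we bound the memory above and below by the size of the moduli needed to tell nonsquare integers from squares. The memory is $\Omega(\log\log M)$, and this order is attained under the generalized Riemann hypothesis. It is $o(\log M)$ if and only if a form of Vinogradov's least nonresidue conjecture holds. Finally, a test that catches every sample with no independent explanation needs $\Omega(\log M)$ bits, even with randomness and any fixed number of passes.

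## 1 Introduction

Estimating the accuracy of classifiers from their votes alone is a problem that goes back to Dawid and Skene [1]. Corrada-Emmanuel, Pantridge, Zahrebelski, Chaganti and Simeonov [2] treat it as an exact problem about one finite sample. If three binary classifiers have zero error correlations on the sample, the prevalence of a label solves a quadratic built from the counts of the eight voting patterns. A sample prevalence is rational, so an irrational root refutes independence with no reference to the true labels.

The authors of [2] present their method as a data sketch and stress its small memory. They also describe their test as nearly perfect. This suggests two possible improvements. Can the test run in less memory? Can it be made perfect at no extra cost?

The later papers [3, 4] develop the streaming view and the alarm, and [4] notes that rational roots do not imply independence. Both keep all eight counters. We know of no earlier memory lower bound for the problem. Our lower bounds apply to every test that detects what the irrational root detects, whether or not it solves the quadratic.

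### 1.1 Independence tests as streaming problems

The votes on $M$ items arrive in arbitrary order, and their eight counts form a *table*. A table is

- *independent* if some ground truth makes all error correlations zero;
- *irrational* if the roots of its prevalence quadratic are not rational;
- *fractional* if the roots $\phi$ are rational but $M\phi$ is not an integer.

An *irrationality alarm* is a one-pass sketch that rings with probability at most $1/3$ on independent tables and at least $2/3$ on irrational ones. It may do anything on other tables. A *perfect alarm* must ring with probability at least $2/3$ on every table that is not independent. Section 2 gives the formal definitions.

The first theorem says that nothing can be saved without randomness, apart from the one counter that $M$ determines.

**Theorem 1.** *The least memory of a deterministic irrationality alarm is $7\log_2M+O(1)$ bits.*

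Say that a modulus $q$ *exposes* an integer $n$ if $n$ is not a square modulo $q$. Let $Y(X)$ be the least $y$ for which some random modulus $q\le y$ exposes each nonsquare $n$ with $|n|\le X$ with probability at least $2/3$. Let $S(M)$ be the least memory of a randomized irrationality alarm. The second theorem is our main result.

**Theorem 2.** *For all large $M$,*
$$\tfrac1{50}\log_2Y(M^{1/50})-O(1)\;\le\;S(M)\;\le\;7\log_2Y(M^4).$$

The upper bound keeps the counters modulo a random integer. The lower bound says that, up to the constants shown, no other algorithm does better. To state its consequences, consider the following assertion.

> **(V)** For every $\varepsilon>0$, every nonsquare integer $n$ with $|n|$ large is exposed by some $q\le|n|^\varepsilon$.

This is a form of Vinogradov's conjecture. It follows from the conjecture for all real nonprincipal characters. It implies the classical version, which says that the least quadratic nonresidue modulo a prime $p$ is $p^{o(1)}$.

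**Theorem 3.**

*(a) $S(M)=\Omega(\log\log M)$.*

*(b) Suppose that for some $\theta<1$ no $L$-function of a real nonprincipal Dirichlet character has a zero with real part above $\theta$. Then $S(M)=\Theta(\log\log M)$. In particular this holds under the generalized Riemann hypothesis.*

*(c) $S(M)=o(\log M)$ if and only if (V) holds. Moreover, the least quadratic nonresidue modulo an odd prime $p$ is $O\big(2^{50S(p^{50})}\big)$.*

The obvious way to strengthen the test is to check that the estimated number of items with each label is an integer. The last theorem shows that this step alone loses the exponential saving of Theorem 3(b).

**Theorem 4.**

*(a) Suppose a randomized $r$-pass sketch with $b$ bits rings with probability at most $1/3$ on independent tables and at least $2/3$ on fractional ones. Then $rb\ge\frac1{800}\log_2M-O(1)$. This applies to every perfect alarm.*

*(b) There is a one-pass perfect alarm with $(3+o(1))\log_2M$ bits that also returns, with probability at least $2/3$, the exact solutions for every nondegenerate independent table. Returning those solutions requires $3\log_2M-O(1)$ bits.*

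### 1.2 Organization of the paper

The introduction closes with the origins of our tools. Section 2 fixes terminology. Section 3 shows that a small sketch sees little more than residues of the counts. Section 4 constructs irrational tables whose residues look independent, which is the central step. Section 5 explains Theorems 1 and 4, and Section 6 concludes. Complete proofs are in Appendix A.

### 1.3 Connections to other fields

In data sketching, the principle that streaming algorithms behave like linear sketches was established by Li, Nguyen and Woodruff [5]. Kallaugher and Price [6] describe its limits. We borrow a scheme from Hosseini, Lovett and Yaroslavtsev [7]: feed the sketch random blocks, correct the counts at the end, and condition on the intermediate states. We prove the version we need, for streams of fixed length with no deletions, using Mineka's coupling [8]. The hardness of testing a sum modulo a prime, which lies behind Theorem 4(a), appears in communication complexity in work of Viola [9]. Theorem 4(b) is ordinary fingerprinting combined with a count.

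In number theory, testing squares by residues is classical [10, 11]. The use of the Riemann hypothesis to find small nonresidues goes back to Linnik and Ankeny, and Tao [12] reviews this history. Linnik [13] proved that only $O_\varepsilon(1)$ primes up to $X$ have least nonresidue above $X^\varepsilon$. Lemma 8 below is a variant, proved by a standard sieve and duality argument.

In algebraic statistics, the quantity under the square root is known to be Cayley's hyperdeterminant written in central moments [14]. Bhargava [15] relates integer $2\times2\times2$ tables to quadratic rings, and our hard tables are of his type.

The new ingredient is a pair of distributions on tables, one independent and one irrational. They have the same total, nearly the same frequencies and nearly the same residues. This turns an integer that looks like a square modulo small numbers into a lower bound against all algorithms.

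## 2 Terminology and definitions

### 2.1 What is an independent table?

The labels are $\alpha$ and $\beta$, and we index the corresponding votes by $0$ and $1$. A table is a nonnegative integer array $m=(m_{ijk})$ with total $M$.

The error correlations on a label vanish exactly when the counts for that label form a product array. An integer product array factors over the integers, because a tensor product of primitive vectors is primitive. So $m$ is independent exactly when
$$m=a\otimes b\otimes c+a'\otimes b'\otimes c'$$
for six vectors in $\mathbb Z_{\ge0}^2$.

An *operating point* consists of positive prevalences $\phi_\alpha+\phi_\beta=1$ and positive probability vectors $\hat a_\nu,\hat b_\nu,\hat c_\nu$. These give the vote frequencies of the three classifiers on each label $\nu\in\{\alpha,\beta\}$. Put
$$\hat m=\sum_\nu\phi_\nu\,\hat a_\nu\otimes\hat b_\nu\otimes\hat c_\nu,\qquad Z=M^{1/40}.$$
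A table is *close* if each entry is within $M/Z^2$ of the corresponding entry of $M\hat m$. Throughout, the operating point is fixed, $M$ is large, and implied constants may depend on the operating point.

### 2.2 What is the prevalence quadratic?

For vectors with two coordinates write $[x,y]=x_0y_1-x_1y_0$ and $x_+=x_0+x_1$. If $m$ has fibers $x=m_{00\cdot}$, $u=m_{01\cdot}$, $v=m_{10\cdot}$ and $y=m_{11\cdot}$, its hyperdeterminant is
$$\operatorname{Det}m=([x,y]+[v,u])^2-4[x,u][v,y].\tag{1}$$
A linear map $G$ applied in one index multiplies it by $(\det G)^2$. Hence
$$\operatorname{Det}(a\otimes b\otimes c+a'\otimes b'\otimes c')=([a,a'][b,b'][c,c'])^2.\tag{2}$$
We call $m$ *nondegenerate* if $\operatorname{Det}m\ne0$.

Let $\Delta_{12},\Delta_{13},\Delta_{23},\Delta_{123}$ be the mixed central moments of the three indicators of voting $\alpha$. Passing from $m/M$ to central moments is a map of determinant $-1$ in each index, so
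$$\mathcal D:=M^{-4}\operatorname{Det}m=\Delta_{123}^2+4\Delta_{12}\Delta_{13}\Delta_{23}.$$
Each moment has absolute value at most $1/4$. Thus $|\operatorname{Det}m|\le M^4$.

Suppose $m/M$ is a mixture of two product arrays with weights $\phi$ and $1-\phi$, and each of the six factors has coordinate sum one. Complex entries are allowed. Let $\delta_i$ be the difference between the first coordinates of the two factors of classifier $i$. Then
$$\Delta_{ij}=\phi(1-\phi)\delta_i\delta_j,\qquad\Delta_{123}=\phi(1-\phi)(1-2\phi)\delta_1\delta_2\delta_3.\tag{3}$$
It follows that $\mathcal D\,\phi(1-\phi)=\Delta_{12}\Delta_{13}\Delta_{23}$. This is the quadratic of [2], in the form given in [4]. For a nondegenerate table its roots are
$$\frac12\pm\frac{\Delta_{123}}{2\sqrt{\mathcal D}}.\tag{4}$$

We apply the words irrational and fractional only to nondegenerate tables, and nonreal roots count as irrational. Neither kind of table is independent. By (2) and (4), $\operatorname{Det}m$ is a square for independent tables and a nonsquare for irrational ones.

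### 2.3 What is a sketch?

A deterministic sketch has $s$ states. Each transition depends on the current state, the next voting pattern and the time. The final state determines the output. The memory is $\log_2s$ bits. An $r$-pass sketch reads the same stream $r$ times.

A randomized sketch is a distribution over deterministic ones, and its guarantees must hold for every order of the items. The clock, the random bits and the description of the sketch are free. Our lower bounds therefore also hold in models that charge for them.

## 3 Limiting what a small sketch can see

A sketch with few states can estimate the counts roughly, and it can keep them modulo a small integer. The next proposition says that on suitably ordered streams it can do little else. We write $d_{\rm TV}$ for total variation distance.

**Proposition 5.** *There is a rule for ordering each close table into a random stream with the following property. Let $T,T'$ be random close tables and let $1\le K\le Z^{1/10}$. For every one-pass sketch with $s$ states,*
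$$|\Pr(\text{ring on }T)-\Pr(\text{ring on }T')|\le\frac{14s}K+Z^{-1/4}+\max_{q\le(8K)^7}d_{\rm TV}(T\bmod q,\;T'\bmod q).$$

The moduli here are at most $Z$ when $M$ is large.

The stream begins with many blocks of random composition. The sketch cannot remember the composition of a typical block. Given its states, the counts so far are sums of many independent variables, each spread over a dense set. Such a sum is nearly invariant under shifts by multiples of a small integer.

## 4 Hiding an irrational prevalence

Let $R$ be a commutative ring whose additive group is $\mathbb Z^2$. Choose $a_0,a_1,b_0,b_1\in R$ and additive maps $c_0,c_1:R\to\mathbb Z$. Put
$$T_{ijk}=c_k(a_ib_j).\tag{5}$$
If $R=\mathbb Z\times\mathbb Z$, this is a sum of two integer product arrays. If $R$ is the ring of integers of $\mathbb Q(\sqrt n)$, it is a sum of two conjugate irrational product arrays. Modulo a power of a prime that splits in $\mathbb Q(\sqrt n)$, the two rings are isomorphic. Random choices in (5) then give the same residues.

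The work lies in fixing the total at exactly $M$, staying close to the operating point, and handling the primes that divide $n$.

**Proposition 6.** *Let $n$ be a nonsquare with $|n|\le M^{1/50}$. If $n>0$, take any operating point. If $n<0$, take the one whose parameters all equal $1/2$. There are random close tables $T_n,T_n'$ such that, uniformly in $n$:*

1. *$T_n$ is independent with probability at least $0.99-o(1)$;*
2. *$T_n'$ is irrational with probability at least $0.99-o(1)$;*
3. *$d_{\rm TV}(T_n\bmod q,\;T_n'\bmod q)\le0.02+o(1)$ for every $q\le Z$ that does not expose $n$.*

An alarm must separate these tables. By Proposition 5 it must in effect use a small modulus that exposes $n$. The minimax theorem turns this into Theorem 2.

## 5 Removing the randomness or the missed cases

A deterministic alarm fails if it merges two prefixes whose completions are an independent table and an irrational one. We show that any two short prefixes of equal length and different counts have such completions. There are on the order of $M^7$ prefixes, which gives Theorem 1.

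For a case that the irrational root misses, take $M=150$ and
$$m_{00\cdot}=(38,18),\qquad m_{01\cdot}=m_{10\cdot}=(12,12),\qquad m_{11\cdot}=(13,33).$$
Here $\operatorname{Det}m=900^2$, and
$$m=(4,1)\otimes(4,1)\otimes(\tfrac73,1)+(1,4)\otimes(1,4)\otimes(\tfrac23,2).$$
The estimated prevalence is $5/9$, and the accuracies are rational numbers between $0.7$ and $0.8$. Yet the solution assigns $250/3$ items to one label.

The proof of Theorem 4(a) replaces the denominator $3$ by a prime larger than $Z$. No modulus available to a small sketch can detect it.

## 6 Conclusions

The counters of [2] cannot be compressed deterministically. With randomness, the memory needed by their test is governed by quadratic nonresidues, and any sublogarithmic implementation implies Vinogradov's conjecture. A perfect test needs logarithmic memory in any case.

These lower bounds do not depend on poor classifiers. The proofs of Theorems 3(a) and 4(a) work near any operating point with $\operatorname{Det}\hat m\ne0$.

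The results concern exact independence on the sample, as in [2], and worst-case order. We do not treat random order. The constants $1/50$ and $1/800$ are not optimized, and we leave open whether a perfect alarm alone needs $(3-o(1))\log_2M$ bits.

## A Proofs

We use three elementary facts about a nonsquare integer $n$.

- **(F1)** If $q$ exposes $n$, so does every multiple of $q$, and so does some prime power dividing $q$.
- **(F2)** If $n$ is a square modulo $p^e$ and $p^e\nmid4n$, then $n$ is a square in $\mathbb Q_p$. Indeed, $x^2\equiv n\pmod{p^e}$ gives $x^2/n\equiv1$ modulo $p$, or modulo $8$ if $p=2$. Hensel's lemma applies.
- **(F3)** The Kronecker symbol $\chi_n=\left(\frac{4n}{\cdot}\right)$ is a real nonprincipal character modulo $4|n|$. If $\chi_n(q)=-1$, then $q$ exposes $n$.

### A.1 Proof of Theorem 1

*A deterministic irrationality alarm needs $7\log_2M-O(1)$ bits, and this is sharp.*

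Seven counts determine the table, so $(M+1)^7$ states suffice. The lower bound has two parts.

#### A.1.1 Every small perturbation makes some independent table irrational

Fix positive integers $C,C'$ with $25C+49C'=M$ and $25C=M/3+O(1)$. A *reference table* is $t=a\otimes b\otimes c+a'\otimes b'\otimes c'$, where
$$a,b\in\{(4,1),(3,2)\},\qquad a',b'\in\{(1,6),(2,5)\},$$
$$c=(k,C-k),\qquad c'=(k',C'-k'),$$
and $k\in[2C/3,3C/4]$ and $k'\in[C'/4,C'/3]$ are integers.

Reference tables are independent and have total $M$. By (2) and (3), their normalized entries, $\mathcal D$ and $\Delta_{123}$ are all bounded below by a positive constant.

Let $\varepsilon>0$ be a small constant. Let $d\ne0$ be an integer array with total zero and $\|d\|_\infty\le\varepsilon M$. By continuity, $t+d$ is a table with $\mathcal D>0$ and $\Delta_{123}>0$ for every reference table $t$. By (4), it is irrational if its hyperdeterminant is a nonsquare. We find a $t$ for which this happens.

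Expand
$$d=a\otimes b\otimes d_1+a\otimes b'\otimes u+a'\otimes b\otimes v+a'\otimes b'\otimes d_2.$$
The four coefficient vectors have bounded denominators and size $O(\varepsilon M)$. Up to a nonzero factor, $u$ is the contraction of $d$ with $[a',\cdot]\otimes[b,\cdot]$. The four choices of $(a',b)$ give a basis of such functionals, so one choice makes $u\ne0$. Independently, one choice of $(a,b')$ makes $v\ne0$. Fix these choices.

Put $x=c+d_1$ and $y=c'+d_2$. Then $\operatorname{Det}(t+d)=([a,a'][b,b'])^2G$, where $G$ is the right side of (1). Expansion gives the identity
$$y_+^2G=\Big(y_+([x,y]+[v,u])-2u_+[v,y]\Big)^2-4[v,y][y,u](x_+y_+-u_+v_+).\tag{6}$$
The sums $x_+$ and $y_+$ do not depend on $k$ or $k'$. For small $\varepsilon$ we have $y_+>0$ and $x_+y_+>u_+v_+$.

As $k'$ varies, $y$ moves on a line that misses the origin. So we can fix $k'$ with $y$ parallel to neither $u$ nor $v$. The last term of (6) is now nonzero and independent of $k$. The expression being squared is affine in $k$, with slope $y_+^2$.

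Clear the bounded denominators. If $\operatorname{Det}(t+d)$ is a square, then
$$(\lambda k+\mu)^2-E=z^2$$
for some integer $z$. Here $\lambda\ne0$, $\mu$ and $E\ne0$ are integers independent of $k$, and $|E|\le M^{O(1)}$. Each solution gives a factorization of $E$, which determines $k$. The divisor bound allows only $M^{o(1)}$ such $k$, while $\Omega(M)$ values are available. Hence some $t+d$ is irrational.

#### A.1.2 Distinct prefixes need distinct states

Shrink $\varepsilon$ so that all entries of reference tables are at least $\varepsilon M$. There are $\Omega(M^7)$ nonnegative integer arrays with total $\lfloor\varepsilon M\rfloor$. Fix a stream prefix for each.

Suppose the prefixes for $w\ne w'$ reach the same state. Apply A.1.1 to $d=w'-w$, and append to both prefixes the same suffix with counts $t-w$. The sketch gives the same answer on the independent table $t$ and the irrational table $t+d$, a contradiction. So $s=\Omega(M^7)$. ∎

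### A.2 Proof of Proposition 5

*On suitably ordered streams, a small sketch separates close tables only through their residues.*

#### A.2.1 Sums of dense sets are nearly periodic

**Lemma 7.** *Let $W_1,\dots,W_N$ be independent and uniform on sets $A_i\subseteq\{0,\dots,L-1\}$ with $|A_i|\ge\rho L\ge4$. Let $W$ be their sum. There is a positive integer $q\le8/\rho$ such that*
$$d_{\rm TV}(W,W+h)\le112\,\rho^{-3/2}N^{-1/2}$$
*for every multiple $h$ of $q$ with $|h|\le L$.*

*Proof.* Put $r_i(h)=|A_i\cap(A_i+h)|/|A_i|$, and let $r(h)$ be its average over $i$. Then $r\le1$, $r$ vanishes for $|h|\ge L$, and $\sum_hr(h)\ge\rho L$. The set $P=\{h:r(h)\ge\rho/4\}$ therefore has at least $\rho L/2$ elements. It is symmetric and contains $0$, so it has at least $\rho L/8$ positive elements.

Fix a nonzero $h\in P$. Joining the elements of $A_i$ that differ by $h$ gives a union of paths. This graph has a matching that covers at least a fraction $r_i(h)$ of $A_i$.

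Condition on the matched pair or unmatched point that contains each $W_i$, and let $J$ count the pairs. Then $W$ is a constant plus $h$ times a $\mathrm{Bin}(J,1/2)$ variable. The distance between this binomial and its unit shift is its largest point mass, which is at most $(J+1)^{-1/2}$.

The variable $J$ is a sum of independent indicators with mean $\mu\ge\rho N/4$. Hence
$$\mathbb E\frac1{J+1}=\int_0^1\mathbb E\,t^J\,dt\le\int_0^1e^{-\mu(1-t)}dt\le\frac1\mu.$$
By Jensen's inequality,
$$d_{\rm TV}(W,W+h)\le2(\rho N)^{-1/2}\qquad(h\in P).\tag{7}$$

Let $q=\gcd P$ and $h^*=\max P$. Counting positive elements gives $q\le8/\rho$ and $h^*\ge\rho L/8$. The image $\bar P$ of $P$ generates the group $q\mathbb Z/h^*\mathbb Z$, which has at most $L$ elements, and $|\bar P|\ge\rho L/8$. Along a shortest path in the Cayley graph, the translates of $\bar P$ at every third vertex are disjoint. So the diameter is at most $24/\rho$.

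A multiple $h$ of $q$ with $|h|\le L$ is therefore a sum of at most $24/\rho$ elements of $P$ and a term $jh^*$. Here $|j|\le24/\rho+L/h^*\le32/\rho$. In total, $h$ is a sum of at most $56/\rho$ elements of $P$. Apply (7) and the triangle inequality. ∎

#### A.2.2 A random prefix hides everything but residues

Number the voting patterns $0,\dots,7$. Put $L=\lceil2M/Z^2\rceil$ and $N=\lceil Z\rceil$.

The stream begins with $2N$ blocks for each $j=1,\dots,7$. A block for $j$ has $w$ copies of pattern $j$ followed by $L-w$ copies of pattern $0$. The values $w$ are uniform on $\{0,\dots,L-1\}$ and independent of each other and of the table. This prefix has length $O(M/Z)$, which is smaller than every entry of a close table. The remaining items follow in sorted order.

By averaging, we may take the sketch to be deterministic. Let $\tau$ list its states at the ends of the blocks. Given $\tau$, the values $w$ remain independent. Each is uniform on the set of values that lead from the recorded state before its block to the recorded state after it.

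Call a block *thin* if this set has fewer than $L/K$ elements. From any starting state, the $L$ values fall into at most $s$ classes. So a block is thin with probability at most $s/K$. By Markov's inequality, outside an event of probability $14s/K$, every $j$ has at least $N$ blocks that are not thin.

Fix such a $\tau$. For each $j$, apply Lemma 7 with $\rho=1/K$ to $N$ of those blocks, and let $q\le(8K)^7$ be the product of the seven moduli. Let $W\in\mathbb Z^7$ count patterns $1,\dots,7$ in the prefix. Its coordinates are independent given $\tau$, and adding the other blocks cannot increase total variation distance. Thus, given $\tau$,
$$d_{\rm TV}(W,W+h)\le784K^{3/2}N^{-1/2}\le Z^{-1/4}$$
for all $h\in q\mathbb Z^7$ with $\|h\|_\infty\le L$.

On a table $m$, the output depends only on $\tau$ and the seven differences $m_j-W_j$. Two close tables differ by at most $L$ in each entry. If they are congruent modulo $q$, their conditional ringing probabilities therefore differ by at most $Z^{-1/4}$.

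Couple $T$ and $T'$ so that they are congruent modulo $q$ except with probability $d_{\rm TV}(T\bmod q,T'\bmod q)$. Averaging over $\tau$ completes the proof. ∎

### A.3 Proof of Proposition 6

*There are independent and irrational tables that look alike modulo every small integer that does not expose $n$.*

#### A.3.1 The construction

Let $R$ be either $\mathbb Z\times\mathbb Z$ or the ring of integers $\mathcal O$ of $\mathbb Q(\sqrt n)$. Let $D$ be its discriminant, so $D=1$ in the first case and $|D|\le4|n|$ in the second. The ring has a basis $1,\omega$ and two homomorphisms $\sigma_\alpha,\sigma_\beta:R\to\mathbb C$. They send $\omega$ to $(\kappa\pm\sqrt D)/2$, where $\kappa\in\{0,1\}$. Coordinates will refer to this basis.

Every additive map $c:R\to\mathbb R$ can be written uniquely as $\sum_\nu\gamma_\nu(c)\sigma_\nu$. Explicitly,
$$\gamma_\alpha(c)=\frac{c(\omega)-\sigma_\beta(\omega)c(1)}{\sqrt D},\tag{8}$$
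and $\gamma_\beta(c)$ is obtained by changing the sign of $\sqrt D$ throughout. In particular, $|\gamma_\nu(c)|\le|c(1)|+|c(\omega)|$.

Set
$$g=6400!\,|n|,\qquad H=\lceil Z^2\rceil,\qquad U=Z^7.$$
For large $M$, both $g$ and $|D|$ are at most $Z$. A *random offset* means a fresh uniform element of $\{0,\dots,H-1\}$.

**Step 1.** For $i=0,1$, some element of $R\otimes\mathbb R$ has images $U\hat a_{\nu,i}$ under the two maps $\sigma_\nu$. For $D>0$ this holds because $R\otimes\mathbb R\cong\mathbb R^2$. For $D<0$ the element is the scalar $U/2$.

Round the coordinates of these two elements, by at most $g$ each, to get a pair in $R^2$ congruent to $(1,0)$ modulo $gR$. Add $g$ times a random offset to each of the four coordinates. Call the result $(a_0,a_1)$, and construct $(b_0,b_1)$ in the same way from $\hat b$. Put $A=a_0+a_1$ and $B=b_0+b_1$. Since $gH|D|^{1/2}=O(Z^4)$,
$$\sigma_\nu(a_i)=U(\hat a_{\nu,i}+O(Z^{-3})),\qquad\sigma_\nu(b_j)=U(\hat b_{\nu,j}+O(Z^{-3})).\tag{9}$$
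In particular, $\sigma_\nu(AB)=U^2(1+O(Z^{-3}))$.

**Step 2.** If $AB\in\ell R$ for some prime $\ell$, the construction *fails* and returns a fixed close table.

Otherwise $AB$ belongs to a basis of $R$. The additive maps $C:R\to\mathbb Z$ with $C(AB)=M$ then form a progression $C^\circ+\mathbb ZE$, where
$$E=\frac{\sigma_\beta(AB)\,\sigma_\alpha-\sigma_\alpha(AB)\,\sigma_\beta}{\sqrt D}$$
is, up to sign, the determinant against $AB$. Both $\gamma_\nu(E)$ are nonzero and $O(U^2)$.

The map $\sum_\nu M\phi_\nu\sigma_\nu/\sigma_\nu(AB)$ is real valued, since for $D<0$ its two terms are conjugate. It takes the value $M$ at $AB$, so it lies on the line $C^\circ+\mathbb RE$. Choose $C^\circ$ within one step of it, and put $C=C^\circ+tE$ for a random offset $t$. Since $HU^4/M=O(Z^{-10})$,
$$\gamma_\nu(C)=MU^{-2}(\phi_\nu+O(Z^{-3})).$$

**Step 3.** The map $MU^{-2}\sum_\nu\phi_\nu\hat c_{\nu,0}\sigma_\nu$ is also real valued. Round its values at $1$ and $\omega$ to integers, and add a random offset to each. This defines $c_0$. Put $c_1=C-c_0$. By (8),
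$$\gamma_\nu(c_k)=MU^{-2}(\phi_\nu\hat c_{\nu,k}+O(Z^{-3})).\tag{10}$$

Return the integer array
$$T_{ijk}=c_k(a_ib_j)=\sum_\nu\sigma_\nu(a_i)\,\sigma_\nu(b_j)\,\gamma_\nu(c_k).\tag{11}$$
Its total is $C(AB)=M$. By (9) and (10) it equals $M\hat m+O(MZ^{-3})$, so it is a close table.

Let $T_n$ be the output for $\mathbb Z\times\mathbb Z$, and $T_n'$ the output for $\mathcal O$.

#### A.3.2 The construction rarely fails

If $\ell\mid g$, then $AB\equiv1$ modulo $\ell R$. Every other prime exceeds $6400$ and does not divide $D$. For such a prime, $R/\ell R$ is a field or $\mathbb F_\ell\times\mathbb F_\ell$.

Condition on $a_1$ and $b_1$. The four coordinates of $A$ and $B$ are then independent. Each is uniform on a progression of length $H$ and difference $g$, and each has size $H^{O(1)}$.

*Primes $\ell\le H$.* Each coordinate takes a given residue with probability at most $2/\ell$. At most $4\ell^2$ pairs in $R/\ell R$ have product zero. So $\Pr(AB\in\ell R)\le64/\ell^2$. The sum over $\ell>6400$ is at most $0.01$.

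*Primes $\ell>H$ with $A\in\ell R$ or $B\in\ell R$.* The first coordinate of $A$ is zero with probability at most $1/H$. Otherwise it has $O(1)$ prime factors above $H$. Each divides the second coordinate with probability at most $1/H$. The same holds for $B$.

*Other primes $\ell>H$.* Here $AB\in\ell R$ forces $A$ to be a nonzero zero divisor modulo $\ell$. So $\ell$ divides the nonzero integer $\sigma_\alpha(A)\sigma_\beta(A)=O(U^2)$, which leaves $O(1)$ primes once $A$ is given. For each of them, $B$ must lie on a fixed line in $R/\ell R$. This has probability at most $1/H$.

The failure probability is thus at most $0.01+O(1/H)$.

#### A.3.3 One ring gives independent tables and the other irrational ones

Suppose the construction does not fail. For $\mathbb Z\times\mathbb Z$, all factors in (11) are integers, and they are positive by (9) and (10). This proves part 1.

For $\mathcal O$, equations (2) and (11) show that the table is nondegenerate if each of the pairs $(a_0,a_1)$, $(b_0,b_1)$ and $(C,c_0)$ is linearly independent over $\mathbb Q$. The first member of each pair is nonzero. Given the first member, the second is uniform on an $H\times H$ grid, and a line contains at most $H$ grid points. So degeneracy has probability at most $3/H$.

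By Section 2.2, the roots of the quadratic are $\sigma_\nu(AB)\gamma_\nu(C)/M$ for $\nu=\alpha,\beta$. They are conjugate over $\mathbb Q$ and sum to one. Hence they are rational only if both equal $1/2$. Since $\gamma_\alpha(E)\ne0$, this happens for at most one value of $t$. This proves part 2.

#### A.3.4 The residues agree

For a prime power $p^e$, define an *ideal experiment* in the ring $R/p^eR$ as follows.

- Take $(a_0,a_1)$ and $(b_0,b_1)$ to be $(1,0)$ plus $g$ times independent uniform pairs.
- If $AB\not\equiv0\pmod p$, take $C$ uniform among the additive maps to $\mathbb Z/p^e$ with $C(AB)=M$. Otherwise take $C=0$.
- Take $c_0$ uniform, put $c_1=C-c_0$, and return (5).

For general $q$, run independent experiments for its prime power factors and combine them by the Chinese remainder theorem.

Let $q\le Z$. The real construction uses eleven offsets, each within $q/H\le1/Z$ of uniform modulo $q$. When it does not fail, $AB$ belongs to a basis of $R$. A uniform $t$ modulo $q$ then makes $C$ uniform among the solutions of $C(AB)=M$ modulo $q$. So the real output modulo $q$ is within $0.01+o(1)$ of the ideal output.

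Now suppose that $q$ does not expose $n$, and let $p^e$ exactly divide $q$. We claim the two rings give the same ideal law modulo $p^e$.

If $p^e\mid g$, then $(a_0,a_1)=(b_0,b_1)=(1,0)$. In both rings $T_{000}=c_0(1)$ is uniform, $T_{001}=M-T_{000}$, and the other entries are zero.

If $p^e\nmid g$, then $p^e\nmid4n$. By (F2), $p$ splits in $\mathcal O$. So $\mathcal O/p^e\mathcal O$ and $(\mathbb Z/p^e)\times(\mathbb Z/p^e)$ are isomorphic rings. The experiment depends only on this ring, $g$ and $M$.

The claim follows, and the triangle inequality proves part 3. ∎

### A.4 Proof of Theorem 2

*The randomized memory is bounded on both sides in terms of $Y$.*

#### A.4.1 Residues suffice

Draw $q$ from the distribution that defines $Y(M^4)$, and keep seven counts modulo $q$. Together with $M$, they determine $\operatorname{Det}m$ modulo $q$. Ring if this residue is not a square. By Section 2.2, the sketch never rings on an independent table. It rings with probability at least $2/3$ on an irrational one.

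#### A.4.2 The function $Y$ grows at most polynomially

We show that $Y(X)\le X^6$ for large $X$. Fix a nonsquare $n$ with $|n|\le X$, and draw $q$ uniformly from the integers in $[1,X^3]$. Write $q=q_1q_2$, where $q_2$ is the largest divisor of $q$ coprime to $2n$. Then
$$\mathbb E\log q_1\le\sum_{p\mid2n}\frac{\log p}{p-1}=o(\log X).$$
So $q_1\le X$ with probability $1-o(1)$.

Given such a $q_1$, the number $q_2$ is uniform among the integers coprime to $2n$ in an interval of length at least $X^2$. The period of $\chi_n$ is at most $4X$, so $\chi_n(q_2)=-1$ with probability $1/2-o(1)$. By (F1) and (F3), the product of two independent copies of $q$ exposes $n$ with probability at least $3/4-o(1)$.

#### A.4.3 Residues are necessary

Take an irrationality alarm with $s$ states. Put $K=1400s$ and $X=M^{1/50}$.

If $K>Z^{1/10}=M^{1/400}$, then A.4.2 gives $Y(X)\le K^{48}$, and we are done. So assume $K\le Z^{1/10}$, and put $y=(8K)^7\le Z$.

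Suppose there is a distribution on the nonsquares $|n|\le X$ under which every $q\le y$ exposes $n$ with probability at most $1/5$. Draw $n$ from it. Take the tables $T_n,T_n'$ of Proposition 6 at the operating point whose parameters all equal $1/2$.

By parts 1 and 2, the alarm's ringing probabilities on these tables differ by at least $1/3-0.02-o(1)$. By part 3 and Proposition 5, they differ by at most $0.01+1/5+0.02+o(1)$. This is a contradiction.

By the minimax theorem, some random $q\le y$ therefore exposes every nonsquare $|n|\le X$ with probability at least $1/5$. The product of five independent copies succeeds with probability at least $1-(4/5)^5>2/3$. Thus $Y(X)\le(11200s)^{35}$, which gives the lower bound. ∎

If only positive $n$ are used, the same proof works at every operating point. The alarm then needs to be correct only on close tables.

### A.5 Proof of Theorem 3

*The memory is at least doubly logarithmic, and it is sublogarithmic exactly when (V) holds.*

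#### A.5.1 The doubly logarithmic bounds

Let $\Lambda=\operatorname{lcm}(1,\dots,y)=e^{O(y)}$. The positive integer $\Lambda^2+1$ is a nonsquare that no $q\le y$ exposes. So $Y(X)=\Omega(\log X)$, and Theorem 2 gives (a).

For (b), we may assume $\theta\ge1/2$. Under the hypothesis, the explicit formula [16, Chapters 19–20] gives the standard estimate
$$\sum_{p\le y}\chi(p)\log p=O_\theta\big(y^\theta\log^2(ky)\big)$$
for every real nonprincipal character $\chi$ modulo $k$.

Take $y=(\log X)^{3/(1-\theta)}$, and draw a prime $p\le y$ with probability proportional to $\log p$. For a nonsquare $|n|\le X$, the primes dividing $2n$ have total probability $o(1)$. Hence $\chi_n(p)=-1$ with probability $1/2-o(1)$. Two independent primes give $Y(X)\le y^2$, and Theorem 2 gives (b).

#### A.5.2 Small memory gives small nonresidues

By Theorem 2, $S(M)=o(\log M)$ if and only if $Y(X)=X^{o(1)}$. The latter implies (V) at once.

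For an odd prime $p$, put $n=(-1)^{(p-1)/2}p$. By quadratic reciprocity, $n$ is a square in $\mathbb Z_\ell$ for every prime $\ell$ below the least nonresidue of $p$. So that nonresidue is at most $Y(p)$. Theorem 2 with $M=p^{50}$ gives the last claim of (c).

It remains to show that (V) implies $Y(X)=X^{o(1)}$. The difficulty is that (V) supplies a different modulus for each $n$, whereas one distribution must serve them all.

#### A.5.3 Random primes handle all but boundedly many fields

Fix an integer $k\ge3$. Put $z=X^{1/k}$ and $\eta=\sum_{z<p\le z^2}1/p=\log2+o(1)$. Call a squarefree integer $d\ne1$ with $|d|\le X$ *exceptional* if
$$\sum_{z<p\le z^2}\frac{\chi_d(p)}p\ge\frac\eta{10}.$$

**Lemma 8.** *For large $X$, the number of exceptional $d$ is at most a constant $J_k\ge1$.*

*Proof.* Selberg's sieve [17, §3.2] supplies real numbers $\lambda_e$ for $e\le z$ with
$$\lambda_1=1,\qquad|\lambda_e|\le1,\qquad\sum_{e,e'}\frac{\lambda_e\lambda_{e'}}{\operatorname{lcm}(e,e')}\le\frac1{\log z}.$$
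Define the positive semidefinite form
$$\langle F,G\rangle=\sum_{X^3<h\le X^6}\frac{F(h)G(h)}h\Big(\sum_{e\mid h,\ e\le z}\lambda_e\Big)^2.$$

Let $f(h)$ count the ordered ways to write $h$ as a product of $3k$ primes from $(z,z^2]$. Its support lies in the range of summation, and there the squared factor equals one. Hence, for exceptional $d$,
$$\langle f,f\rangle\le(3k)!\,\eta^{3k},\qquad\langle f,\chi_d\rangle\ge(\eta/10)^{3k}.$$
Expanding the square gives
$$\langle\chi_d,\chi_d\rangle\le\langle1,1\rangle\le\frac{3\log X}{\log z}+O(z^2/X^3)=3k+o(1).$$
For distinct $d,d'$, the character $\chi_d\chi_{d'}$ is nonprincipal with period $O(X^2)$, so its partial sums are $O(X^2)$. Expanding the square and summing by parts gives $\langle\chi_d,\chi_{d'}\rangle=O(z^2/X)=o(1)$.

Suppose there are $J$ exceptional values. Apply Cauchy–Schwarz to $f$ and the sum of their characters:
$$J^2(\eta/10)^{6k}\le(3k)!\,\eta^{3k}\big((3k+o(1))J+o(1)J^2\big).$$
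For large $X$, this bounds $J$ in terms of $k$. ∎

Now let $n$ be a nonsquare with $|n|\le X$ whose squarefree part $d$ is not exceptional. Draw $p\in(z,z^2]$ with probability $1/(\eta p)$. It divides $2n$ with probability $O(k/z)$, so it exposes $n$ with probability at least $0.45-o(1)$. The product of two such primes is at most $X^{4/k}$, and it exposes $n$ with probability above $2/3$.

#### A.5.4 Assertion (V) handles the exceptional fields

Fix an exceptional $d$. Put $\varepsilon=1/(kJ_k)$, $y=X^{\varepsilon/8}$ and $I=\lceil6/\varepsilon\rceil$. We claim that for large $X$ there are $I$ primes $p\le y$ such that $d$ is not a square in $\mathbb Q_p$.

Suppose fewer than $I$ have been found. For each of them take its least even power exceeding $y$, which is at most $y^3$. Multiply $d$ by all these powers. The result $n'$ is a nonsquare with $|n'|\le Xy^{3I}=X^{O(1)}$.

By (V) and (F1), some prime power $p^e\le y$ exposes $n'$. The prime $p$ is new, since otherwise $p^e\mid n'$. Also $d$ is not a square in $\mathbb Q_p$, since otherwise $n'$ would be a square in $\mathbb Z_p$. This proves the claim.

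For each of these $I$ primes, let $q_p$ be its largest power not exceeding $y^8=X^\varepsilon$. Then $q_p>y^7$. Let $n$ have squarefree part $d$, with $|n|\le X$. If $q_p$ does not expose $n$, then $q_p\mid4n$ by (F2). This can happen for at most $\log(4X)/(7\log y)\le2/\varepsilon$ primes. So a uniformly chosen $q_p$ exposes $n$ with probability at least $2/3$.

Multiply the modulus of A.5.3 by one such random $q_p$ for each exceptional $d$. The product is at most $X^{5/k}$, and it exposes every nonsquare $|n|\le X$ with probability at least $2/3$. Since $k$ was arbitrary, $Y(X)=X^{o(1)}$. ∎

### A.6 Proof of Theorem 4

*Detecting fractional tables needs logarithmic memory, and exact evaluation costs $(3+o(1))\log_2M$ bits.*

#### A.6.1 A large denominator is invisible

Fix an operating point with $\operatorname{Det}\hat m\ne0$, so that all close tables are nondegenerate. Choose a prime $\ell\in(Z,2Z]$, and set
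$$A_\alpha=\ell^4+1,\qquad A_\beta=\ell^4+\ell+1,\qquad P_\nu=A_\nu^2.$$
The numbers $P_\alpha$ and $P_\beta$ are coprime, and both are $1$ modulo $\ell$.

Choose positive integer vectors $a_\nu=A_\nu\hat a_\nu+O(\ell)$ and $b_\nu=A_\nu\hat b_\nu+O(\ell)$. We require each to have sum $A_\nu$ and to be congruent to $(1,0)$ modulo $\ell$.

Choose integers $C_\nu$ with $P_\alpha C_\alpha+P_\beta C_\beta=M$ and $P_\alpha C_\alpha=\phi_\alpha M+O(Z^{16})$. Choose integer vectors $c_\nu=C_\nu\hat c_\nu+O(1)$ with sums $C_\nu$. Put
$$t=\sum_\nu a_\nu\otimes b_\nu\otimes c_\nu,\qquad d=\frac{P_\beta\,a_\alpha\otimes b_\alpha-P_\alpha\,a_\beta\otimes b_\beta}{\ell}\otimes(1,0).$$
The congruences make $d$ an integer array. Its total is zero and its entries are $O(Z^{15})$. Since $t=M\hat m+O(MZ^{-3})$, the array $t+kd$ is a close table for $0\le k<\ell^3$.

Adding $kd$ changes the first coordinates of $c_\alpha$ and $c_\beta$ by $kP_\beta/\ell$ and $-kP_\alpha/\ell$. Both stay positive. If $\ell\mid k$, the table is independent. Otherwise a root of its quadratic satisfies
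$$M\phi=P_\alpha C_\alpha+kP_\alpha P_\beta/\ell\notin\mathbb Z,$$
so the table is fractional.

Let $j$ be uniform on $\{0,\dots,\ell^2-1\}$, and put
$$T=t+\ell jd,\qquad T'=t+(\ell j+1)d.$$
Every $q\le Z$ is coprime to $\ell$. So both $\ell j$ and $\ell j+1$ are within $1/Z$ of uniform modulo $q$. Hence $d_{\rm TV}(T\bmod q,T'\bmod q)\le2/Z$.

#### A.6.2 Extra passes give limited help

Fix the random bits of an $r$-pass sketch with $s=2^b$ states. Guess its states at the starts of passes $2,\dots,r$. For each guess, a one-pass sketch with $s^r$ states can run all passes in parallel. Let it ring if each pass ends in the state guessed for the next, and the last pass ends in a ringing state.

Exactly one guess is consistent with any given stream. So the original ringing indicator is the sum of these $s^{r-1}$ indicators. Apply Proposition 5 to each with $K=Z^{1/10}$, and average over the random bits:
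$$\tfrac13\le s^{r-1}\big(14s^rZ^{-1/10}+Z^{-1/4}+2/Z\big)\le17s^{2r}M^{-1/400}.$$
This proves (a).

#### A.6.3 Exact evaluation costs three counters

The number of nonnegative integer product arrays with total $N\ge1$ is at most
$$\sum_{ABC=N}(A+1)(B+1)(C+1)=N^{1+o(1)}.$$
Summing over the sizes of the two labels shows that the number $I$ of independent tables is at most $M^{3+o(1)}$.

Choose a prime $P$ between $3\max(I,M)$ and $6\max(I,M)$. Keep one uniformly random linear form in the counts modulo $P$. Ring if no independent table gives the stored value. Otherwise pick one that does, and return its solutions.

Two distinct tables collide with probability $1/P$. So with probability at least $2/3$, the input collides with no independent table other than itself. In that event the answer is correct.

For the lower bound, consider the tables
$$(4,1)\otimes(4,1)\otimes c+(1,6)\otimes(1,6)\otimes c',$$
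where $c,c'\in\mathbb Z_{\ge0}^2$, $25c_++49c'_+=M$ and $[c,c']\ne0$. These are $\Omega(M^3)$ distinct nondegenerate independent tables, and each is determined by its solutions.

Some choice of the random bits is correct on two thirds of them. With those bits fixed, a sketch with $s$ states has at most $s$ outputs. Hence $s=\Omega(M^3)$, which proves (b). ∎
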